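# Sharp Communication Thresholds for Equilibrium and Capture in the Access Contest

Claude

*Autonomous unpublished manuscript*

## Abstract

Drousiotis, Spirakis and Nikoletseas model conscious access as a logit contest among $M$ modules with smooth, strongly convex effort costs. They approximate its pure equilibrium in logarithmically many steps when competition is weak, and they give a short test for capture between two modules. We determine how far these results extend when each module knows only its own value and cost. The answer depends on an index $\kappa=\max_i\beta^2B_i/m_i$, which compares competition intensity and benefits with cost curvature.

Our main result is an unconditional lower bound. For every fixed $\kappa>6\sqrt3$, three modules need $\Theta(\varepsilon^{-1/2})$ bits of communication in the worst case to reach a pure $\varepsilon$-equilibrium. This holds for randomised protocols, even under the promise that exactly one pure equilibrium exists. The threshold is exact: for $\kappa\le6\sqrt3$ and bounded normalised values, any number $M$ of modules can reach such a profile with $O(M\log^3(M/\varepsilon))$ bits, given unrestricted local computation.

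Recognising capture becomes hard earlier. For $\kappa\le8$ and bounded normalised values, one short message per module decides whether a given module holds a majority of access, up to a fixed margin. For every fixed $\kappa>8$ and every sufficiently small fixed margin, three modules need $\Theta(\varepsilon^{-1/2})$ bits to distinguish capture in some equilibrium from its absence in all $\varepsilon$-equilibria.

## 1 Introduction

### 1.1 Motivation

Workspace theories describe the mind as a collection of specialised processors that share a narrow broadcast channel. Drousiotis, Spirakis and Nikoletseas [1] turn this description into a game. Each module spends effort to amplify its representation, and a logit rule converts the amplified scores into access probabilities. The prediction of the model is a pure Nash equilibrium.

Such a prediction is more convincing if the modules can reach it. A visual module has no direct knowledge of how costly it is to amplify a memory, so it must learn whatever it needs from the signals that the modules exchange. How many bits does this take? How many does it take merely to learn whether a low-value module can obtain most of the access?

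For weak competition the first number is small. The gradient iteration of [1] only asks the modules to announce their scores, and it converges geometrically. Its hypothesis, however, forces
$$
\kappa<\Big(\frac{M-1}{4}+\frac1{6\sqrt3}\Big)^{-1},
$$
which is below $1.7$ for three modules and tends to zero as $M$ grows. Existence is proved in the much larger range $\kappa<6\sqrt3\approx10.39$. The capture test of [1] is also cheap, since it compares two numbers, but it covers only two modules.

The failure of one iteration or one test would not show that these restrictions are necessary. We therefore prove lower bounds that apply to every procedure, together with protocols that match them.

### 1.2 Relevant Work

The logit success function goes back to Hirshleifer [2], and Ewerhart and Sun [3] study its $n$-player equilibria with linear costs. We use the model of [1], which has head starts and strongly convex costs. The constant $6\sqrt3$ and the inverse marginal-cost functions used below come from that paper.

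The closest hardness result for contests is due to He, Yao, Yu, Qiu, Li and Xu [4]. They show that deciding whether a Tullock contest has a pure equilibrium is NP-complete when many contestants have elasticity in $(1,2]$. When few contestants do, they obtain running time polynomial in $\log(1/\varepsilon)$. Elkind, Ghosh and Goldberg [5] prove logarithmic convergence time for continuous best-response dynamics in concave Tullock contests. Neither result covers the access contest, where a module's weight grows exponentially in its effort. Our lower bounds use three players and no complexity assumption, but they need general costs rather than a parametric family.

Conitzer and Sandholm [6] and Hart and Mansour [7] introduced communication complexity as a lower bound on learning in games. Reductions from set disjointness are a standard tool for pure equilibria [7, 8]. Strong lower bounds are also known for approximate mixed equilibria [9], potential games [10] and fixed points [11]. Those constructions have great freedom in how players interact. Here the interaction is the fixed logit rule, and the input must be encoded in one smooth, strongly convex function of one variable per player. To our knowledge, no communication threshold was previously known for this game.

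Our protocols use three older ideas: the description of contests through shares [12], Novshek's sweep through backward reactions [13], and Bronshtein's covering bound for convex functions [14]. Lemma 3.2 is a discrete sweep in the spirit of [13], accelerated by binary search.

### 1.3 Contributions

1. We prove that, for every fixed $\kappa>6\sqrt3$, finding a pure $\varepsilon$-equilibrium among three modules has randomised communication complexity $\Theta(\varepsilon^{-1/2})$. The lower bound holds even when the pure equilibrium is promised to be unique (Theorem 5.1).

2. We show that this threshold is exact. For $\kappa\le6\sqrt3$ and normalised values in $[-V,V]$, a deterministic protocol uses $O(M\log^3(MV/\varepsilon))$ bits (Theorem 3.3).

3. We locate the corresponding threshold for capture. The test of [1] extends to any number of modules for $\kappa\le8$ (Proposition 4.1). For every fixed $\kappa>8$ and small fixed margin, the three-module problem has complexity $\Theta(\varepsilon^{-1/2})$, even with strongly concave payoffs (Theorem 4.2).

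## 2 The Access Contest with Private Costs

### 2.1 Modules, payoffs, and the index

Module $i\in\{1,\dots,M\}$ has a value $v_i\in\mathbb R$, a benefit $B_i>0$ and a cost function $c_i$. It chooses an effort $e_i\ge0$ and receives $B_i\sigma_i(e)-c_i(e_i)$. The access probability $\sigma_i(e)$ is proportional to $\exp(\beta(v_i+e_i))$, where $\beta>0$.

**Assumption 2.1 (Costs).** As in [1], each $c_i$ is $C^2$ and nondecreasing on $[0,\infty)$, and $m_i:=\inf c_i''>0$.

The *index* of the contest is $\max_i\beta^2B_i/m_i$. Multiplying values and efforts by $\beta$, and dividing the payoff of module $i$ by $B_i$, preserves the index. We use these normalised units throughout, so that
$$
u_i(e)=\sigma_i(e)-c_i(e_i),\qquad
\sigma_i(e)=\frac{\exp(v_i+e_i)}{S(e)},\qquad
S(e)=\sum_j\exp(v_j+e_j).
$$
For $V\ge2$, let $\mathcal G(M,\kappa,V)$ be the class of normalised $M$-module contests with index at most $\kappa$ and all $|v_i|\le V$. The index bound means $c_i''\ge1/\kappa$.

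Write $K:=1/(6\sqrt3)$. As observed in [1],
$$
\frac{\partial\sigma_i}{\partial e_i}=\sigma_i(1-\sigma_i)\le\frac14,\qquad
\frac{\partial^2\sigma_i}{\partial e_i^2}=\sigma_i(1-\sigma_i)(1-2\sigma_i)\le K. \tag{1}
$$
Thus payoffs are concave in own effort when $\kappa\le6\sqrt3$.

The *regret* of a profile is
$$
R(e):=\max_i\ \sup_{e_i'\ge0}\big(u_i(e_i',e_{-i})-u_i(e)\big).
$$
An *$\varepsilon$-equilibrium* is a pure profile with $R(e)\le\varepsilon$. An *equilibrium* is a pure profile with $R(e)=0$.

### 2.2 Protocols and problems

The class and the accuracy parameters are public, while $(v_i,c_i)$ is known only to module $i$. Modules broadcast bits, and local computation is unrestricted. The cost of a protocol is the worst-case number of bits broadcast. A randomised protocol may use public coins and may fail with probability at most $1/3$.

**Definition 2.2 (Equilibrium problem).** In $\mathrm{EQ}_\varepsilon$, the contest is promised to have an equilibrium. Each module must output its own effort, and the resulting profile must be an $\varepsilon$-equilibrium.

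**Definition 2.3 (Capture problem).** Let $0<\varepsilon\le\gamma\le1/10$, and fix a module $j$. In $\mathrm{CAP}_{\gamma,\varepsilon}$, one of the following cases is promised, and the modules must decide which.

- *Yes:* some equilibrium has $\sigma_j\ge\frac12+\gamma$.
- *No:* every $\varepsilon$-equilibrium has $\sigma_j\le\frac12-\gamma$.

We use two published results.

**Theorem 2.4 (Razborov [15]).** Suppose Alice holds $\mathcal A\subseteq\{1,\dots,n\}$, Bob holds $\mathcal B\subseteq\{1,\dots,n\}$, and $|\mathcal A\cap\mathcal B|\le1$. Every randomised protocol deciding whether the sets intersect has cost $\Omega(n)$.

**Theorem 2.5 (Bronshtein [14]).** Fix $\ell>0$. The convex, $\frac14$-Lipschitz functions on $[0,\ell]$ that vanish at $0$ have a $\delta$-net of size $2^{O(\delta^{-1/2})}$ in the supremum norm.

## 3 Equilibrium Guarantees

We first describe each module by a function of its own access share. For $q\in\mathbb R$, let $\psi_i(q)$ be the minimiser of $c_i(e)-qe$ over $e\ge0$. This function is nondecreasing and $\kappa$-Lipschitz, and it vanishes for $q\le0$.

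By (1), every best response of module $i$ lies in $[0,\bar e_i]$, where $\bar e_i:=\psi_i(1/4)\le\kappa/4$. On the box $E:=\prod_i[0,\bar e_i]$, costs are $\frac14$-Lipschitz and shares are $\frac12$-Lipschitz in the supremum norm. Hence $R$ is $2$-Lipschitz on $E$.

Define the *level function*
$$
h_i(p):=\log p-v_i-\psi_i\big(p(1-p)\big),\qquad p>0.
$$
It is continuous, with limits $-\infty$ at $0$ and $+\infty$ at $\infty$. The effort $e_i=\psi_i(p(1-p))$ satisfies
$$
\exp(v_i+e_i)=p\exp(-h_i(p)). \tag{2}
$$

**Lemma 3.1 (Common level).** If $e_i$ is a best response to $e_{-i}$, then $h_i(\sigma_i(e))=-\log S(e)$.

Conversely, let $\kappa\le6\sqrt3$, and suppose that $p_1,\dots,p_M>0$ sum to one and have equal levels $h_i(p_i)$. Then the efforts $e_i=\psi_i(p_i(1-p_i))$ form an equilibrium with shares $p_i$.

*Proof.* The first-order condition of module $i$, including the case of zero effort, is $e_i=\psi_i(\sigma_i(1-\sigma_i))$. Together with (2), this gives the first claim. For the second, (2) shows that $\sigma_i(e)=p_i$. The first-order conditions therefore hold, and by concavity they are sufficient. ∎

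### 3.1 A polylogarithmic protocol in the concave range

Level functions need not be monotone, so bisection on the common level can fail. The next lemma needs no monotonicity.

**Lemma 3.2 (Level search).** Let $N,W\ge2$. Suppose module $i$ holds integers $a_i(1),\dots,a_i(N+1)\in[-W,W]$, and all $M(N+1)$ integers are distinct. With $O(M\log N\log W\log(MN))$ bits, the modules can deterministically find nonnegative integers $k_1,\dots,k_M$ with sum $N$, a module $r$, and the number $\mu=a_r(k_r+1)$, such that for every $i\ne r$,
$$
a_i(k_i+1)\ge\mu,\qquad\text{and either }k_i=0\text{ or }a_i(k_i)<\mu .
$$

*Proof.* Set $a_i(N+2):=+\infty$. For $k\in\{0,\dots,N+1\}^M$, define the *surplus* and the *windows*
$$
D(k):=\sum_ik_i-N,\qquad I_i(k):=\{j\ge1: k_i-D(k)<j\le k_i\}.
$$
Since $k_i-D(k)=N-\sum_{l\ne i}k_l$, lowering coordinates of $k$ can only shrink the windows.

Call $(k,\mu)$ *valid* if $D(k)\ge0$ and, for all $i$,
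$$
a_i(k_i+1)\ge\mu\qquad\text{and}\qquad a_i(j)<\mu\ \text{ for all }j\in I_i(k).
$$
We start from the valid state with all $k_i=N+1$ and $\mu=W+1$.

If a valid state has positive surplus, some window is nonempty. A *cut* takes the largest entry $a_r(j)$ in any window, and sets $k_r:=j-1$ and $\mu:=a_r(j)$. The new state is valid: its surplus is nonnegative, $\mu$ has decreased, and the remaining window entries are smaller than $a_r(j)$.

If a cut brings the surplus to zero, we are done. Indeed, for $i\neq r$ with $k_i\ge1$, the index $k_i$ was in its window before the cut, so $a_i(k_i)<\mu$.

It therefore suffices to halve the surplus in a phase that ends with a cut. Let $(k,\mu)$ be valid, with $D:=D(k)>0$. For an integer $\nu\le\mu$, let $k_i^\nu:=j-1$, where $j\ge1$ is the least index with
$$
k_i-D/2<j\le k_i\qquad\text{and}\qquad a_i(j)\ge\nu .
$$
If there is no such index, let $k_i^\nu:=k_i$. Call $\nu$ *good* if $(k^\nu,\nu)$ is valid and $D(k^\nu)>D/2$. To test this, each module announces $k_i^\nu$ and then one further bit.

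The value $\mu$ is good, because $k^\mu=k$. The value $-W$ is not good, because it either lowers some coordinate by $\lceil D/2\rceil$ or makes all coordinates zero. Binary search, keeping one endpoint of each kind, finds $\nu$ such that $\nu+1$ is good and $\nu$ is not. Put $k':=k^{\nu+1}$, and let $k''$ result from applying a cut to $(k',\nu+1)$. We claim that $D(k'')\le D/2$.

Since $D(k')>D/2$, every $j\ge1$ with $k_i-D/2<j\le k_i'$ lies in $I_i(k')$. If all entries in the windows of $k'$ were below $\nu$, then $k^\nu=k'$ and $\nu$ would be good. So the cut uses an entry $a_r(j)=\nu$. There are two cases.

- If $j\le k_r-D/2$, then $k''_r<k_r-D/2$. Since $k''\le k$, the claim follows.
- If $j>k_r-D/2$, then $k''=k^\nu$, because entries are distinct. Thus $(k^\nu,\nu)$ is valid. Since $\nu$ is not good, the claim follows.

There are $O(\log(MN))$ phases. Each uses $O(\log W)$ tests of $O(M\log N)$ bits, and one cut of $O(M\log(NW))$ bits. ∎

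**Theorem 3.3 (Protocol up to the concavity threshold).** Let $\kappa\le6\sqrt3$ and $0<\varepsilon<1$. A deterministic protocol finds an $\varepsilon$-equilibrium of every contest in $\mathcal G(M,\kappa,V)$ with $O(M\log^3(MV/\varepsilon))$ bits.

*Proof.* Let $N:=\lceil11(M+1)/\varepsilon\rceil$. Apply Lemma 3.2 to the distinct integers
$$
a_i(j):=M(N+1)\lfloor Nh_i(j/N)\rfloor+(i-1)(N+1)+(j-1).
$$
Since $|h_i(j/N)|\le\log N+V+3$, we may take $W$ polynomial in $M$, $N$ and $V$. This gives the stated cost.

Put $\lambda:=\frac1N\lfloor\mu/(M(N+1))\rfloor$. Then $a_i(j)\ge\mu$ implies $h_i(j/N)\ge\lambda$, and $a_i(j)\le\mu$ implies $h_i(j/N)<\lambda+1/N$. By continuity and $h_i(0+)=-\infty$, every module can choose $p_i>0$ with
$$
\frac{k_i}N\le p_i\le\frac{k_i+1}N,\qquad \lambda\le h_i(p_i)\le\lambda+\frac1N .
$$
It outputs $e_i:=\psi_i(q_i)$, where $q_i:=p_i(1-p_i)$.

We have $1\le\sum_ip_i\le1+M/N$, so (2) gives $|\log(\sigma_i(e)/p_i)|\le(M+1)/N$. As $p_i\le2$, it follows that
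$$
|\sigma_i-p_i|\le\frac{2(M+1)}N,\qquad |\sigma_i(1-\sigma_i)-q_i|\le\frac{4(M+1)}N .
$$
Let $e_i'$ be a best response to $e_{-i}$. Both $e_i$ and $e_i'$ lie in $[0,\kappa/4]$. The definition of $\psi_i$ gives $(q_i-c_i'(e_i))(e_i'-e_i)\le0$. By concavity,
$$
u_i(e_i',e_{-i})-u_i(e)\le\big(\sigma_i(1-\sigma_i)-q_i\big)(e_i'-e_i)\le\frac{\kappa(M+1)}N\le\varepsilon. \qquad∎
$$

### 3.2 A protocol for every index

**Proposition 3.4 (General upper bound).** For fixed $M$, $\kappa$ and $V$, both $\mathrm{EQ}_\varepsilon$ and $\mathrm{CAP}_{\gamma,\varepsilon}$ have deterministic protocols of cost $O(\varepsilon^{-1/2})$ on $\mathcal G(M,\kappa,V)$.

*Proof.* Let $\delta:=\varepsilon/12$. Module $i$ extends $c_i-c_i(0)$ from $[0,\bar e_i]$ to $[0,\kappa/4]$ with slope $1/4$. It announces a $\delta$-close member of the net in Theorem 2.5, together with $\lfloor v_i/\delta\rfloor$ and $\lfloor\bar e_i/\delta\rfloor$.

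All payoffs on the grid $E\cap(\delta\mathbb Z)^M$ are now public to within $2\delta$, up to the constants $c_i(0)$. Maximising over grid deviations estimates $R$ on the grid to within $5\delta$. Call a grid profile *accepted* if its estimated regret is at most $7\delta$. Every accepted profile is an $\varepsilon$-equilibrium. Rounding an equilibrium down to the grid gives an accepted profile.

For $\mathrm{EQ}_\varepsilon$, output the lexicographically first accepted profile. For $\mathrm{CAP}_{\gamma,\varepsilon}$, answer Yes exactly when some accepted profile gives module $j$ an estimated share above $1/2$. This is correct because rounding and estimation together change a share by at most $\delta<\gamma$. ∎

## 4 Capture beyond Two Modules

### 4.1 An if-and-only-if criterion up to index eight

When the level functions are increasing, the usual share-function argument [12] applies.

**Proposition 4.1 (Capture criterion).** Let $\kappa\le8$. Every contest in $\mathcal G(M,\kappa,V)$ has exactly one equilibrium. In it, $\sigma_j>1/2$ if and only if
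$$
\sum_{i\ne j}h_i^{-1}\big(h_j(1/2)\big)<\frac12. \tag{3}
$$
Moreover, $\mathrm{CAP}_{\gamma,\varepsilon}$ has a deterministic protocol with one message per module and cost $O(M\log(MV/\gamma))$, independent of $\varepsilon$.

*Proof.* Since $\psi_i$ is nondecreasing and $8$-Lipschitz, we have almost everywhere
$$
h_i'(p)\ge\frac1p-8(1-2p)=\frac{(1-4p)^2}{p}\quad(p\le\tfrac12),\qquad
h_i'(p)\ge\frac1p\quad(p\ge\tfrac12).
$$
Thus $h_i$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. By Lemma 3.1, the only equilibrium corresponds to the unique $\lambda^\star$ with $\sum_ih_i^{-1}(\lambda^\star)=1$. It has $\sigma_j>1/2$ exactly when $h_j(1/2)<\lambda^\star$, which is (3).

For the protocol, module $j$ announces a multiple $\lambda$ of $\gamma/2$ within $\gamma/2$ of $h_j(1/2)$. Since $h_j'\ge1$ almost everywhere on $[0.45,0.55]$, we have $|h_j^{-1}(\lambda)-1/2|\le\gamma/2$. Consider
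$$
\Sigma:=\sum_i\min\{1,h_i^{-1}(\lambda)\}.
$$
In the Yes case, $\lambda<\lambda^\star$ and $\Sigma\le1-\gamma/2$. In the No case, $\lambda>\lambda^\star$ and $\Sigma\ge1+\gamma/2$. It suffices for each module to announce its term to within $\gamma/(4M)$. ∎

For $M=2$ and $j=2$, condition (3) reads $\psi_2(1/4)-\psi_1(1/4)>v_1-v_2$, which is the criterion of [1].

### 4.2 A lower bound for three modules

**Theorem 4.2 (Capture above index eight).** Fix $\kappa>8$. There is $\gamma_0>0$ such that, for every fixed $\gamma\in(0,\gamma_0]$, the randomised communication complexity of $\mathrm{CAP}_{\gamma,\varepsilon}$ on $\mathcal G(3,\kappa,2)$ is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.

The lower bound holds even if the designated module has the lowest value, all payoffs are strongly concave in own effort, and $c_i(0)=c_i'(0)=0$ for all $i$.

*Proof.* The upper bound is Proposition 3.4. For the lower bound we may assume $\kappa\le9$. It is enough to treat one margin $\gamma=\gamma_0$, because the same instances serve for smaller margins.

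*Step 1: constants.* The expression $(1/p-y)/(1-2p)$ equals $8$ at $(p,y)=(1/4,0)$. Choose $\eta\in(0,10^{-2}]$ and $Z\in(0,10^{-4}]$ such that
$$
1\le\frac{1/p-y}{1-2p}\le\kappa\qquad\text{for }p\in J:=[\tfrac14-4Z,\tfrac14+4Z],\quad|y|\le2\eta. \tag{4}
$$
Let $\gamma:=Z/\lceil20/\eta\rceil$. For a positive integer $n$, put $w:=\gamma/(2n)$. Both $\gamma$ and $Z$ are multiples of $2w$.

The designated module is module 3, with $c_3(e)=e^2/8$ and $v_3=-1-\log2$. On $(0,1)$,
$$
h_3(p)=\log(2p)+(1-2p)^2,\qquad h_3'(p)=\frac1p+8p-4>1.
$$
Put $\lambda_0:=h_3(\frac12+\gamma)\in(0,3\gamma]$.

*Step 2: encoding two sets.* For nonempty $\mathcal A,\mathcal B\subseteq\{1,\dots,n\}$, define
$$
T_1:=\{2aw:a\in\mathcal A\},\qquad T_2:=\{-\gamma-2bw:b\in\mathcal B\},
$$
$$
f_1(z):=-\operatorname{dist}(z,T_1),\qquad f_2(z):=\min\{z+2Z,\ \operatorname{dist}(z,T_2)\}.
$$
These functions are $1$-Lipschitz and piecewise linear, with all corners in $w\mathbb Z$. The map
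$$
\phi(z):=z-\frac w{2\pi}\sin\frac{2\pi z}w
$$
is increasing, fixes each point of $w\mathbb Z$, and has zero derivative at these points. It also satisfies $0\le\phi'\le2$ and $|\phi(z)-z|\le w/6$. Therefore
$$
\hat h_i(\tfrac14+z):=\lambda_0+\eta f_i(\phi(z)),\qquad i=1,2,
$$
is $C^1$, with $|\hat h_i'|\le2\eta$.

We now build a cost whose level function equals $\hat h_i$ on $J$. Set
$$
\rho_i\big(p(1-p)\big):=\frac{1/p-\hat h_i'(p)}{1-2p},\qquad p\in J.
$$
By (4), we can extend $\rho_i$ to a continuous map $[0,\infty)\to[1,\kappa]$ with $\rho_i(p(1-p))=1$ for $0\le p\le\frac14-4Z-\gamma/9$. Define
$$
\psi_i(q):=\int_0^q\rho_i,\qquad c_i(e):=\int_0^e\psi_i^{-1},\qquad
v_i:=\log\tfrac14-\psi_i(\tfrac3{16})-\hat h_i(\tfrac14).
$$
Then $c_i$ is $C^2$, with $c_i(0)=c_i'(0)=0$ and $1/\kappa\le c_i''\le1$. The functions $h_i$ and $\hat h_i$ agree at $1/4$ and have the same derivative on $J$, so they agree on $J$.

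Since $\psi_i(3/16)\le3/16+45Z<0.2$ and $|\hat h_i(1/4)|<0.01$, we have $-2<v_3<-1.6<v_i<0$. By (1), every payoff has second derivative at most $K-1/9<-1/72$ in own effort. The contest therefore has all the properties listed in the theorem.

Immediately to the left of $J$, on an interval of length $\gamma/9$, we have $h_i'\ge-9$. Further left, $h_i'>0$. So to the left of $J$, the function $h_i$ exceeds its value at the left endpoint of $J$ by at most $\gamma$.

Next, $f_1(\phi(z))\le-Z/2$ for $|z|\ge Z$, and $f_2(\phi(z))\le-Z/2$ for $z\le-3Z$. Since $\lambda_0+\gamma-\eta Z/2\le-6\gamma$, we obtain
$$
\begin{aligned}
h_1(\tfrac14+z)&<-4\gamma&&\text{if }z\le-Z\text{ or }Z\le z\le4Z,\\
h_2(\tfrac14+z)&<-4\gamma&&\text{if }z\le-3Z.
\end{aligned} \tag{5}
$$

*Step 3: a common element gives capture.* If $a\in\mathcal A\cap\mathcal B$, the shares
$$
\big(\tfrac14+2aw,\ \ \tfrac14-\gamma-2aw,\ \ \tfrac12+\gamma\big)
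$$
sum to one and all have level $\lambda_0$. By Lemma 3.1, this is a Yes instance.

*Step 4: near-capture gives a common element.* Suppose $\delta:=24\sqrt\varepsilon\le\eta w/10$, and let $e$ be an $\varepsilon$-equilibrium with $\sigma_3(e)>\frac12-\gamma$.

By strong concavity, the best response $e_i'$ to $e_{-i}$ satisfies $|e_i'-e_i|\le12\sqrt\varepsilon=\delta/2$. Let $p_i:=\sigma_i(e_i',e_{-i})$. Then $|p_i-\sigma_i(e)|\le\delta/8$, and Lemma 3.1 gives $|h_i(p_i)+\log S(e)|\le\delta/2$. Writing $p_i=\frac14+z_i$ for $i=1,2$, we have
$$
|h_i(p_i)-h_l(p_l)|\le\delta\ \text{ for all }i,l,\qquad |z_1+z_2+p_3-\tfrac12|\le\delta. \tag{6}
$$

Now $h_3(p_3)\ge\log(1-2\gamma-\delta)\ge-3\gamma$, so the other two levels are at least $-4\gamma$. By (5), $z_1>-Z$ and $z_2>-3Z$. By (6), $z_1+z_2\le2\gamma$, so $p_1,p_2\in J$. A second use of (5) gives $z_1<Z$.

Since $f_1\le0$, we have $h_1(p_1)\le\lambda_0$. Hence $h_3(p_3)\le\lambda_0+\delta$, and so $p_3\le\frac12+\gamma+\delta$. By (6),
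$$
z_2\ge-Z-\gamma-2\delta\ge-3Z/2 .
$$
Thus $\phi(z_2)+2Z>w$, and in particular $h_2(p_2)\ge\lambda_0$.

It follows from (6) that all three levels are within $\delta$ of $\lambda_0$. Consequently
$$
\operatorname{dist}(\phi(z_i),T_i)\le\frac\delta\eta\le\frac w{10}\quad(i=1,2),\qquad
|z_1+z_2+\gamma|\le2\delta\le\frac w5 .
$$
So some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy
$$
2w|a-b|\le2\Big(\frac w{10}+\frac w6\Big)+\frac w5<w,
$$
which forces $a=b$. Disjoint sets therefore give a No instance.

*Step 5: the reduction.* Take the largest $n$ with $24\sqrt\varepsilon\le\eta w/10$, so that $n=\Theta(\varepsilon^{-1/2})$. Alice and Bob spend two bits to rule out empty sets. Alice then simulates modules 1 and 3, and Bob simulates module 2. By Steps 3 and 4, a protocol for $\mathrm{CAP}_{\gamma,\varepsilon}$ decides whether their sets intersect. Theorem 2.4 completes the proof. ∎

**Remark 4.3 (Interpretation).** The margin $\gamma$ stays fixed as $\varepsilon\to0$. Hence, above index $8$, no bounded number of bits decides whether three modules have an exact capturing equilibrium. This happens under the standing assumptions on costs and concavity used for capture in [1].

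## 5 Limits of Equilibrium Computation

We now prove the main result.

**Theorem 5.1 (Equilibrium above the concavity threshold).** Fix $\kappa>6\sqrt3$. As $\varepsilon\to0$, the randomised communication complexity of $\mathrm{EQ}_\varepsilon$ on $\mathcal G(3,\kappa,2)$ is $\Theta(\varepsilon^{-1/2})$. The lower bound holds even under the promise that the contest has exactly one equilibrium.

It also takes $\Omega(\varepsilon^{-1/2})$ bits to distinguish contests in this class with exactly one equilibrium from those with no $\varepsilon$-equilibrium.

The construction places modules 1 and 2 near the share at which the logit rule is most convex. There, a slight loss of concavity confines their best responses to a fine grid. Module 3 holds a majority, so it answers a rise in their total weight by raising its own. This overshoot makes the other two modules want to step back. The only stable profiles will be opposite grid points that both modules have marked.

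### 5.1 The construction

The auxiliary symbols in this section are independent of those in Section 4. Put
$$
\theta:=\frac1{\sqrt3},\qquad P:=\frac{1-\theta}2,\qquad \eta:=K-\frac1\kappa\in(0,0.1),\qquad \Lambda:=\theta+\eta<0.68.
$$
Then $P(1-P)\theta=K$ and $1/(4P)=1.183\ldots$. Define
$$
\alpha(x,S):=\frac1S-\frac{x(S+1)}{S^2},\qquad S^\star(Y):=\sqrt{\frac Y{2P}} .
$$

Choose $\tau\in(0,0.01]$, depending only on $\kappa$, such that whenever $|x-P|\le2\tau$, $|S-1|\le10\tau$ and $|Y-2P|\le4\tau$,
$$
x(1-x-\tau)-(1+\Lambda)x^2\ge1/\kappa, \tag{7}
$$
$$
0.99\,\theta\le\alpha(x,S)\le1.01\,\theta,\qquad 1+\Lambda-\frac{2(S-x)}{S^3}\ge\frac\eta2, \tag{8}
$$
$$
1.18\le (S^\star)'(Y)\le1.19,\qquad S^\star(Y)-Y>\tfrac12. \tag{9}
$$
This is possible by continuity. At $\tau=0$, the five expressions being bounded equal $K-\eta P^2$, $\theta$, $\eta$, $1/(4P)$ and $\theta$, and all the inequalities are strict.

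Set $H:=4/\tau^2$ and $\zeta:=10^{-6}\eta$. Given $\mathcal A,\mathcal B\subseteq\{1,\dots,n\}$, let $L:=3n+3$ and $w:=\tau/L$. The *marked* integers are
$$
T_1:=\{3a,\ 3a+1:a\in\mathcal A\},\qquad T_2:=\{-3b,\ -3b+1:b\in\mathcal B\}.
$$
Let $d_i(j):=0$ for $j\in T_i$, and $d_i(j):=0.6$ for all other integers $j$. For $i=1,2$, let $g_i:\mathbb R\to\mathbb R$ be the continuous function with $g_i(0)=0$ and
$$
g_i'(\xi)=
\begin{cases}
\theta d_i(j)+\Lambda\big(j-\tfrac12-\xi\big),& j-1<\xi<j,\quad j\in\mathbb Z,\ j\le L,\\[2pt]
1+(H+1)(\xi-L),&\xi>L.
\end{cases}
$$
Thus $g_i(j)-g_i(j-1)=\theta d_i(j)$ for $j\le L$, and $|g_i'|<1$ to the left of $L$. Since $\Lambda>0.6\,\theta$, every jump of $g_i'$ is upward. Hence $g_i(\xi)+\Lambda\xi^2/2$ is convex.

We describe strategies by the weights $x_i:=\exp(v_i+e_i)$. Take $v_1=v_2=\log(P-\tau)$ and $v_3=\log\frac12$, all of which lie in $[-2,2]$. As functions of weight, the costs are
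$$
C_i(x):=x-\frac{x^2}2+w^2g_i\Big(\frac{x-P}w\Big)\quad(i=1,2),\qquad C_3(x):=2Px .
$$
Call this game $\Gamma_0$.

The costs of $\Gamma_0$ have corners, which we now smooth. Choose $r>0$, depending only on $\kappa$, with $r+(H+1)r^2/2\le\zeta/4$. Let $\varphi(y):=(r-|y|)_+/r^2$ and $\tilde g_i:=g_i*\varphi$. The kernel $\varphi$ is even, and $g_i$ is the sum of a $1$-Lipschitz function and $\frac{H+1}2(\xi-L)_+^2$. Therefore
$$
\sup|\tilde g_i-g_i|\le\zeta/4. \tag{10}
$$
Let $\Gamma$ be the game obtained by using $\tilde g_i$ in place of $g_i$, and write $\tilde C_i$ for its costs as functions of weight.

**Lemma 5.2 (Admissibility).** The game $\Gamma$ belongs to $\mathcal G(3,\kappa,2)$.

*Proof.* Let $i\in\{1,2\}$. The function $\tilde g_i$ is $C^2$, since $\tilde g_i''=g_i'*\varphi'$ is continuous. It satisfies $\tilde g_i'\ge-1$ and $\tilde g_i''\ge-\Lambda$. As a function of effort, the cost has derivatives
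$$
c_i'=x\tilde C_i'(x),\qquad c_i''=x\tilde C_i'(x)+x^2\tilde C_i''(x).
$$
For $P-\tau\le x\le P+2\tau$, we have $\tilde C_i'\ge1-x-\tau>0$ and $\tilde C_i''\ge-1-\Lambda$. So (7) gives $c_i''\ge1/\kappa$. For larger $x$, we have $\tilde C_i''=H$, so $c_i'>0$ and $c_i''\ge HP^2>1/\kappa$. Finally, $c_3'=c_3''=2Px_3\ge P>1/\kappa$. ∎

### 5.2 Approximate equilibria reveal a common element

Write $x_i=P+w\xi_i$ for $i=1,2$, so that the feasible positions are $\xi_i\ge-L$. Let $S=x_1+x_2+x_3$, and call $t:=(S-1)/w$ the *excess*.

Let $F_i(\xi_i)$ be $w^{-2}$ times the payoff of module $i$ in $\Gamma_0$, with the other weights fixed. The identity
$$
\frac{S-x}{S^2}-(1-x)=-(S-1)\,\alpha(x,S)
$$
gives, away from the corners,
$$
F_i'(\xi_i)=-\alpha(x_i,S)\,t-g_i'(\xi_i). \tag{11}
$$
When module $i$ moves alone, $t$ changes by the same amount as $\xi_i$. Formula (11) also holds in $\Gamma$, with $\tilde g_i$ in place of $g_i$.

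**Lemma 5.3 (Decoding).** For every $\frac12\zeta w^2$-equilibrium of $\Gamma$, there is $a\in\mathcal A\cap\mathcal B$ with $|\xi_1-3a|\le0.001$ and $|\xi_2+3a|\le0.001$.

*Proof.* By (10), the profile is a $\zeta w^2$-equilibrium of $\Gamma_0$. We work in that game.

*Step 1: the response of module 3.* For $i=1,2$ and $x\ge P+2\tau$, we have $C_i(x)-C_i(P+\tau)\ge H\tau^2/2=2$. Since access is worth at most $1$, this forces $x_i<P+2\tau$. Thus $Y:=x_1+x_2$ satisfies $|Y-2P|\le4\tau$.

Write $S^\star=S^\star(Y)$. The payoff of module 3 is
$$
1-\frac YS-2P(S-Y)=1+2PY-4PS^\star-\frac{2P(S-S^\star)^2}S .
$$
By (9), module 3 can achieve $S=S^\star$, so $2P(S-S^\star)^2/S\le\zeta w^2$. As $S^\star<1.1$, this first gives $S\le2$, and then $|S-S^\star|\le w\sqrt{\zeta/P}\le0.001w$. Since $S^\star(2P)=1$, the mean value theorem yields
$$
|t-\rho(\xi_1+\xi_2)|\le0.001\qquad\text{for some }\rho\in[1.18,1.19]. \tag{12}
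$$
In particular, $|S-1|\le5\tau$. So (8) applies along every unilateral deviation of module 1 or 2 within $[P-\tau,P+2\tau]$.

*Step 2: rounding to the grid.* We claim that, for $i=1,2$, some integer $j_i\in[-L,L]$ satisfies
$$
|\xi_i-j_i|\le0.001,\qquad F_i(j_i)\ge\sup F_i-2\zeta. \tag{13}
$$

Suppose first that $\xi_i\le L$. Let $j_i$ be a nearest integer, and let $y:=|\xi_i-j_i|\le\frac12$. Between consecutive integers in $[-L,L]$, (8) gives
$$
F_i''=1+\Lambda-\frac{2(S-x_i)}{S^3}\ge\frac\eta2 .
$$
Therefore
$$
\sup F_i-\zeta\le F_i(\xi_i)\le(1-y)F_i(j_i)+y\sup F_i-\frac\eta4y(1-y).
$$
Rearranging gives $\sup F_i-F_i(j_i)+\eta y/4\le2\zeta$, which implies (13).

Suppose instead that $\xi_i>L$. Then $\xi_1+\xi_2\ge\xi_i-L>0$, so (12) gives $t\ge\xi_i-L-0.001$. As module $i$ moves down to $L$, the excess stays at least $-0.001$. By (11), $F_i'\le-\frac12$ along this move. Hence $\xi_i-L\le2\zeta$, and (13) holds with $j_i=L$.

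*Step 3: moves of one grid step.* Let $m:=j_1+j_2$, and let $t_i$ be the excess after module $i$ alone moves to $j_i$. By (12) and (13), $|t_i-\rho m|\le0.005$. For moves within $[-L,L]$, integrating (11) gives
$$
F_i(j_i-1)-F_i(j_i)=\int_{t_i-1}^{t_i}\alpha\,y\,dy+\theta d_i(j_i),
$$
$$
F_i(j_i+1)-F_i(j_i)=-\int_{t_i}^{t_i+1}\alpha\,y\,dy-\theta d_i(j_i+1).
$$
Here $\alpha$ is evaluated along the move and lies in $[0.99\,\theta,1.01\,\theta]$. By (13), neither difference can exceed $2\zeta$. This rules out the following three cases.

- If $m\ge1$, then $t_i\ge1.17$ and some $j_i$ is positive. Moving that module down gains at least $0.99\cdot0.67\,\theta$.
- If $m\le-1$, then $t_i\le-1.17$ and some $j_i$ is negative. Moving that module up gains at least $(0.99\cdot0.67-0.6)\theta>0.06\,\theta$.
- If $m=0$ and some $j_i>-L$ is not in $T_i$, then $|t_i|\le0.005$. Moving that module down gains at least $(0.6-1.01\cdot0.51)\theta>0.08\,\theta$.

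So $j_1+j_2=0$, and $j_i\in T_i\cup\{-L\}$ for both modules. If one integer were $-L$, the other would be $L$, which is unmarked. Thus both are marked. Reducing modulo $3$ shows that $j_1=3a$ and $j_2=-3a$ for some $a\in\mathcal A\cap\mathcal B$. ∎

### 5.3 Exact equilibrium and the reduction

**Lemma 5.4 (Existence and uniqueness).** If $\mathcal A\cap\mathcal B=\{a\}$, then $\Gamma$ has exactly one equilibrium.

*Proof.* Let $j_1:=3a$ and $j_2:=-3a$. Both $j_i$ and $j_i+1$ lie in $T_i$, so $g_i'(j_i+y)=\Lambda(\frac12\operatorname{sgn}y-y)$ for $0<|y|<1$. Hence, for $|y|\le\frac12$,
$$
\tilde g_i'(j_i+y)=\Lambda\Big(\int_0^y\varphi-y\Big).
$$
For $0<y<\frac12$, we have $\int_0^y\varphi\ge\min\{y/(2r),\frac12\}>y$. By symmetry,
$$
\operatorname{sgn}\tilde g_i'(j_i+y)=\operatorname{sgn}y\qquad\text{for }|y|<\tfrac12. \tag{14}
$$

Consider the profile with $\xi_i=j_i$ for $i=1,2$ and $x_3=\theta$. Then $x_1+x_2=2P$ and $S=1=S^\star(2P)$, so module 3 is playing a best response.

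For module $i\in\{1,2\}$, weights above $P+2\tau$ are worse than $P+\tau$, by (10) and the cost estimate in Step 1 of Lemma 5.3. By (8) and (11), any other deviation, to $j_i+y$, gains at most $w^2$ times
$$
-0.495\,\theta y^2-\big(\tilde g_i(j_i+y)-\tilde g_i(j_i)\big). \tag{15}
$$
For $|y|\le\frac12$, this is nonpositive by (14).

For larger deviations, note that to the left of $L$ the function $g_i$ lies above its linear interpolation at the integers. That interpolation has slopes in $[0,0.6\,\theta]$, and slope zero on $[j_i-1,j_i]$. To the right of $L$, the function $g_i$ increases. Therefore
$$
g_i(j_i+y)-g_i(j_i)\ge-0.6\,\theta\,(|y|-1)_+ .
$$
For $|y|\ge\frac12$, we have $0.495y^2-0.6(|y|-1)_+\ge0.12$. By (10), expression (15) is then at most $-0.12\,\theta+\zeta/2<0$. The profile is therefore an equilibrium.

For uniqueness, Lemma 5.3 shows that every equilibrium has $\xi_i=j_i+y_i$ with $|y_i|\le0.001$. These positions are interior. By (11) and (14), the first-order conditions give $\operatorname{sgn}y_i=-\operatorname{sgn}t$ for $i=1,2$. The exact best response of module 3 gives $\operatorname{sgn}t=\operatorname{sgn}(y_1+y_2)$. Together these force $t=y_1=y_2=0$. ∎

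*Proof of Theorem 5.1.* The upper bound is Proposition 3.4. For the lower bounds, take the largest $n$ with
$$
\varepsilon\le\frac{\zeta w^2}2=\frac{\zeta\tau^2}{2(3n+3)^2}.
$$
Then $n=\Theta(\varepsilon^{-1/2})$. Given sets as in Theorem 2.4, Alice simulates modules 1 and 3 of $\Gamma$, and Bob simulates module 2.

If the sets are disjoint, Lemma 5.3 shows that $\Gamma$ has no $\varepsilon$-equilibrium. If they intersect, Lemma 5.4 shows that it has exactly one equilibrium. This proves the bound for distinguishing the two cases.

Now suppose a protocol of cost $Q$ solves $\mathrm{EQ}_\varepsilon$ whenever the equilibrium is unique. Alice and Bob run it, stopping after $Q$ bits if necessary. Alice computes the integer $a$ nearest to $\xi_1/3$ from the output of module 1. If $a\in\mathcal A$, she sends it, and Bob checks whether $a\in\mathcal B$. They report an intersection only if both checks succeed.

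They never err on disjoint sets. On intersecting sets, Lemma 5.3 shows that they succeed with probability at least $2/3$. Theorem 2.4 gives $Q+O(\log n)=\Omega(n)$. ∎

**Remark 5.5 (Interpretation).** The theorem also limits centralised algorithms. Consider one that learns the costs through queries to $c_i$, $c_i'$ or $c_i''$, each answered with $b$ bits. The modules can simulate it by broadcasting the answers, so it needs $\Omega(\varepsilon^{-1/2}/b)$ queries. The same bounds hold for approximating the unique equilibrium in distance, as in [1], because $R$ is $2$-Lipschitz on $E$.

**Remark 5.6 (Smoothness of the hard instances).** The construction has $-\Lambda\le\tilde g_i''\le H+1+2/r$, and these constants depend only on $\kappa$. The diameter of $E$ and the Lipschitz constant of the pseudo-gradient on $E$ both enter the running time in [1]. In our instances they stay bounded as $\varepsilon\to0$.

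## 6 Discussion

For three modules, normalised values in $[-2,2]$, a fixed index bound and a sufficiently small fixed margin, the worst-case communication is as follows.

| Index bound | Finding an $\varepsilon$-equilibrium | Deciding capture |
|---|---|---|
| $\kappa\le8$ | $O(\log^3(1/\varepsilon))$ | $O(1)$ |
| $8<\kappa\le6\sqrt3$ | $O(\log^3(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |
| $\kappa>6\sqrt3$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |

In [1], one hypothesis delivers both uniqueness and fast computation. For communication, the two properties separate. Theorem 3.3 does not use uniqueness, and the lower bound of Theorem 5.1 holds in spite of it. The relevant boundary is the constant $6\sqrt3$, which appears in [1] as a sufficient condition for existence.

The middle row separates reaching a stable outcome from knowing which outcomes are possible. In that range the modules can cheaply settle on an approximate equilibrium. They may still need polynomially many bits in $1/\varepsilon$ to learn whether some equilibrium gives a majority to the least valuable representation.

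## 7 Conclusion

We have identified the largest index bounds under which the computation and capture results of [1] have low-communication analogues for general costs. They are $6\sqrt3$ for finding an approximate pure equilibrium and $8$ for deciding capture. Beyond each bound, three modules already require $\Omega(\varepsilon^{-1/2})$ bits in the worst case. Up to a constant factor, they can then do no better than broadcast an approximation of their cost functions.

### 7.1 Limitations and Future Work

Theorem 3.3 bounds communication and regret. It does not bound local computation or the distance to an exact equilibrium. We do not know whether polylogarithmically many evaluations of the marginal costs suffice for $8<\kappa\le6\sqrt3$, or whether the third power of the logarithm is needed.

The hard costs have structure at scale $\sqrt\varepsilon$, so the lower bounds do not apply to fixed parametric families such as quadratic costs. Their constants also deteriorate as $\kappa$ approaches the relevant threshold. Finally, we have not determined the optimal dependence on $M$ above the thresholds, and we have not considered mixed equilibria.
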